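# Sharp stability thresholds for finite-$N$ consensus-based optimization on asymptotically periodic objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much noise Consensus-Based Optimization (CBO) with finitely many independently driven agents can tolerate on a class of multimodal objectives. These are sums of a smooth periodic function, non-constant on every axis-parallel line, and a Lipschitz function vanishing at infinity. The Ackley function is an example. For anisotropic noise we prove global exponential stability of consensus whenever $\lambda\ge\sigma^2$, for every population size, temperature and dimension. This constant is optimal, so the mean-field condition $2\lambda>\sigma^2$ does not suffice. In dimension one, and for isotropic noise in every dimension, we compute the exact mean square threshold of the system and of its Euler–Maruyama scheme. The two thresholds can differ in either direction, even as the step size tends to zero, and we give optimal bounds between them.

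## 1 Introduction

### 1.1 Outline

Swarm methods are designed to minimize a function $f:\mathbb R^D\to\mathbb R$ with many local minima from its values alone. Among them, Consensus-Based Optimization (CBO) [1, 2] is simple enough to be analyzed. In its anisotropic form [3], $N\ge2$ agents follow

$$dZ_t^n=-\lambda\big(Z_t^n-\nu(Z_t)\big)dt+\sigma\big(Z_t^n-\nu(Z_t)\big)\circ dW_t^n,\qquad \nu(z)=\frac{\sum_m z^me^{-\alpha f(z^m)}}{\sum_m e^{-\alpha f(z^m)}}.\tag{1.1}$$

Here $\lambda,\sigma,\alpha>0$, the $W^n$ are independent $D$-dimensional Brownian motions, and $\circ$ is the entrywise product. All stochastic integrals are Itô integrals. In practice one runs the Euler–Maruyama scheme

$$\widehat Z_{j+1}^n=\widehat Z_j^n-\lambda\Delta\big(\widehat Z_j^n-\nu(\widehat Z_j)\big)+\sigma\sqrt\Delta\,\big(\widehat Z_j^n-\nu(\widehat Z_j)\big)\circ\xi_j^n\tag{1.2}$$

with step size $\Delta>0$ and independent standard normal vectors $\xi_j^n$.

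The mean-field theory works under $2\lambda>\sigma^2$, or $2\lambda>D\sigma^2$ for isotropic noise [4, 5]. Finite swarms with one common noise are treated in [6]. For independent noises, Ko, Ha, Jin and Kim [7] prove consensus of the scheme when the noise is small. For bounded Lipschitz $f$, Gerber, Hoffmann, Kim and Vaes [8] obtain mean square consensus under

$$2\lambda>\sigma^2\big(1+e^{\alpha(\sup f-\inf f)/2}\big)^2.$$

Choi, Lee and Song [9] treat a model with regularized weights and scalar noise. Their consensus threshold grows with the ratio of the weights. Under $\lambda>\sigma^2$ they obtain convergence with high probability for suitable $\alpha$, large $N$ and random initial data.

Göttlich, Heieck and Neuenkirch [10] study the distance of the swarm from the consensus manifold. They state, for every $f$, that (1.1) is almost surely exponentially stable for all $\lambda,\sigma>0$, that its mean square rate is exactly $2\lambda-\sigma^2$, and that (1.2) inherits stability for small steps. Their stochastic argument replaces $P(v\circ dW)$ by $(Pv)\circ dW$, where $P$ is the centering projection. This is valid for common noise but not for independent noises. It is therefore open how much of these statements can be recovered.

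We address this for *admissible* objectives $f=g+h$. This means that $g$ is smooth, $\mathbb Z^D$-periodic and not constant on any line parallel to a coordinate axis, and that $h$ is globally Lipschitz and vanishes at infinity. Let $w_1,\dots,w_N$ be independent copies of $e^{-\alpha g(U)}$, with $U$ uniform on $[0,1]^D$. The answer is governed by

$$q=\frac{\mathbb E\sum_nw_n^2}{\mathbb E(\sum_nw_n)^2},\qquad \widehat q=\mathbb E\,\frac{\sum_nw_n^2}{(\sum_nw_n)^2}.\tag{1.3}$$

Both numbers lie in $(1/N,1)$. We proceed in three stages.

- In Section 2 we study a *passive* system, whose weights are independent of the noise that moves the agents.
- In Section 3 we show that, for admissible $f$, CBO becomes passive far from consensus. In every dimension, $\lambda\ge\sigma^2$ then implies mean square and almost sure global exponential stability. For $D=1$, the system and the scheme are mean square exponentially stable if and only if, respectively,
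$$2\lambda>\sigma^2\Big(1-\frac2N+q\Big),\qquad 2\lambda-\lambda^2\Delta>\sigma^2\Big(1-\frac2N+\widehat q\Big).$$
For isotropic noise these criteria hold in every dimension, with $D\sigma^2$ in place of $\sigma^2$.
- In Section 4 we give examples. On the Ackley function, for any $\lambda<\sigma^2$ and suitable $N$ and $\alpha$, the swarm spreads exponentially with positive probability. We also construct one-dimensional objectives on which the system spreads while the scheme is stable for all small steps. On others the system is stable while the scheme is mean square unstable for every step size.

On the admissible class, which is smaller than that of [8], this replaces a condition exponential in $\alpha$ by the optimal constant. It does not contradict [4, 5], which concern a fixed initial law and a finite time horizon. Our constants in the stable regime are not explicit. Neither is the spread at which instability sets in, and it may be very large for large $\alpha$.

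For globally Lipschitz equations, mean square exponential stability is equivalent to that of the Euler–Maruyama scheme with small steps [11]. The counterexample to almost sure stability of the scheme in [12] relies on superlinear growth. The coefficients of (1.1) grow linearly, and the discrepancy has another cause: the system and the scheme average the oscillations of $f$ with different measures.

We use Kurtz's occupation measure approach to averaging [13], in the spirit of periodic homogenization [14]. We also borrow the truncated distance of [15] and Khasminskii's logarithmic and small-power Lyapunov functions [16]. The main new point is that the averaging measure of (1.1) is explicit and does not depend on the macroscopic shape of the swarm.

### 1.2 Notation

We write $z^{:,d}\in\mathbb R^N$ for the $d$-th coordinates of all agents and $\bar z^d$ for their mean. With $P=I_N-\frac1N\mathbf 1_N\mathbf 1_N^\top$, set

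$$V^d(z)=\|Pz^{:,d}\|^2,\qquad V(z)=\sum_dV^d(z).$$

Thus $V$ is the squared distance from the consensus manifold. Its value along a process is $V_t$, where for a scheme $t$ ranges over $\Delta\mathbb N_0$. We put $\mathbb T=\mathbb R/\mathbb Z$, $\rho=1-\lambda\Delta$, $\tau=\sigma\sqrt\Delta$, and

$$\beta(v)=\sigma^2v-2\lambda,\qquad \widehat\beta(v)=\Delta^{-1}\ln(\rho^2+\tau^2v).$$

For $u\in(1/N,1]$ we define

$$\Lambda(u)=1-\frac2N+u,\qquad \kappa(u)=\frac{Nu-1}{N-1},\qquad \Lambda_-(u)=1+\kappa(u)-\frac{80}{\kappa(u)}N^{-\kappa(u)/4}.$$

Note that $\Lambda=(1-1/N)(1+\kappa)$. Moreover $\Lambda-\Lambda_-\to0$ as $N\to\infty$, uniformly for $u$ bounded away from zero. Constants $C$ never depend on the initial state.

## 2 Passive System

### 2.1 System Description

In this section the agents are scalar. Fix $a_*\in(0,1/N]$, let $\mathcal A=\{a\in[a_*,1]^N:\sum_na_n=1\}$, and put $\vartheta=2(1-a_*)^2<2$. For probability measures $\pi_t$ on $\mathcal A$, consider

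$$dx_t^n=-\lambda\int(x_t^n-a^\top x_t)\,\pi_t(da)\,dt+\sigma\Big(\int(x_t^n-a^\top x_t)^2\,\pi_t(da)\Big)^{1/2}dW_t^n.\tag{2.1}$$

For random vectors $a_j\in\mathcal A$, its discrete counterpart is

$$x_{j+1}^n=x_j^n+(-\lambda\Delta+\tau\xi_j^n)(x_j^n-a_j^\top x_j).\tag{2.2}$$

**Definition 2.1 (Passive System).** We call (2.1) *passive* if $(\pi_t)$ is deterministic, and (2.2) *passive* if $(a_j)$ is independent of $(\xi_j)$. A passive system is *exchangeable* if $\pi_t\equiv\pi$, respectively if the $a_j$ are i.i.d. with law $\pi$, where $\pi$ is invariant under permutations and $q_\pi:=\int\|a\|^2d\pi>1/N$.

The first estimate does not need passivity.

**Lemma 2.2 (Moment Bounds).** Consider (2.1), (2.2), or one coordinate of (1.1) or (1.2), with any adapted weights. If $V_0=0$, then $V_t=0$ for all $t$. Otherwise, for every $T$,

$$\mathbb E\sup_{t\le T}\Big((V_t/V_0)^2+(V_t/V_0)^{-1/4}\Big)\le C_T.$$

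*Proof.* We always have $(x^n-a^\top x)^2\le2V(x)$. In continuous time, Itô's formula therefore gives $dV_t=V_t(A_t\,dt+B_t^\top dW_t)$ with bounded $A$ and $B$. The claim follows.

In discrete time, one step multiplies $V$ by at most $C(1+\|\xi_j\|^2)$. Some agent $n$ satisfies $(x_j^n-a_j^\top x_j)^2\ge V(x_j)/N$. For $m\ne n$, the difference $x_{j+1}^n-x_{j+1}^m$ is then conditionally Gaussian with variance at least $\tau^2V(x_j)/N$. Its square is at most $2V(x_{j+1})$. Hence the conditional mean of $(V(x_{j+1})/V(x_j))^{-1/4}$ is at most $C\tau^{-1/2}$. Iterating gives the claim. ∎

### 2.2 Global Exponential Stability

Let (2.1) be passive. Its drift is $-\lambda x_t$ up to a multiple of $\mathbf 1_N$. Thus $e^{\lambda t}Px_t=P(x_0+M_t)$, where $dM_t^n$ is $e^{\lambda t}$ times the noise term of agent $n$. The martingales $M^n$ are centered and orthogonal.

Let $\delta_n$ be the $n$-th unit vector. Then $\delta_n-a$ is orthogonal to $\mathbf 1_N$, and $\|\delta_n-a\|^2\le2(1-a_n)^2\le\vartheta$. With $m(t)=V_0+\max_n\mathbb E(M_t^n)^2$, every fixed $a\in\mathcal A$ therefore satisfies

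$$\mathbb E\big((\delta_n-a)^\top(x_0+M_t)\big)^2\le\vartheta\,m(t).\tag{2.3}$$

Since $\pi_t$ is deterministic, the Itô isometry gives $m(t)\le V_0+\vartheta\sigma^2\int_0^tm$. Gronwall's inequality yields

$$\mathbb EV_t\le Ne^{-2\lambda t}m(t)\le Ne^{\beta(\vartheta)t}V_0.\tag{2.4}$$

Now let the system be exchangeable, and write $e=Px$ and $\kappa=\kappa(q_\pi)$. By symmetry, $\int a_1\,d\pi=1/N$ and $\int(a_1^2-a_1a_2)\,d\pi=\kappa/N$. Consequently

$$\int(x^n-a^\top x)^2\,d\pi=e_n^2+\frac\kappa NV.\tag{2.5}$$

Itô's formula then gives

$$\mathbb EV_t=e^{\beta(\Lambda(q_\pi))t}V_0.\tag{2.6}$$

For pathwise growth we must show that $V$ is rarely carried by a few agents. The generator of $e$ is $-\lambda e^\top\nabla+\sigma^2\mathcal L$, where

$$\mathcal L=\tfrac12\operatorname{tr}(\Sigma\nabla^2),\qquad\Sigma=P\operatorname{diag}(e_n^2+\kappa V/N)P.$$

Put $r=1+\kappa/4$, $F=\sum_n|e_n|^{2r}$ and $\psi=F/V^r\in(0,1]$. By homogeneity we may compute at $V=1$. Let $s_n=e_n^2$ and $Q=\sum_ns_n^2\le\psi$. Then

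$$\mathcal LV\ge1+\kappa-\tfrac2N,\qquad\nabla V^\top\Sigma\nabla V=4\big(Q+\tfrac\kappa N\big).$$

We have $\Sigma_{nn}\le s_n+2/N$ and, by Jensen's inequality, $\sum_ns_n^{r-1}\le N^{2-r}$. Hence

$$\mathcal LF\le r(2r-1)\big(\psi+2N^{-\kappa/4}\big).$$

The number $\bar m=\frac1N\sum_ne_ns_n^{r-1}$ satisfies $|\bar m|\le N^{-1/2}$, so

$$\nabla F^\top\Sigma\nabla V=4r\Big(\sum_ns_n^r\big(s_n+\tfrac\kappa N\big)-\bar m\sum_ne_n^3\Big)\ge4r\Big(\sum_ns_n^{r+1}-N^{-1/2}\Big).$$

We insert these bounds into

$$\mathcal L\psi=\mathcal LF-r\psi\,\mathcal LV+\tfrac12r(r+1)\psi\,\nabla V^\top\Sigma\nabla V-r\,\nabla F^\top\Sigma\nabla V$$

and use $1\le r\le5/4$. This gives

$$\mathcal L\psi\le-\frac\kappa2\psi+\Big(2r(r+1)\psi Q-4r^2\sum_ns_n^{r+1}\Big)+19N^{-\kappa/4}.$$

Chebyshev's sum inequality for the probability vector $(s_n)$ shows $\psi Q\le\sum_ns_n^{r+1}$. The bracket is therefore non-positive. Also $\mathcal L\ln V\ge1+\kappa-4/N-2\psi$. Thus

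$$\mathcal U=\ln V-4\psi/\kappa\qquad\text{satisfies}\qquad\mathcal L\,\mathcal U\ge\Lambda_-(q_\pi).$$

Since $e^\top\nabla\mathcal U=2$, Dynkin's formula gives

$$\mathbb E\ln(V_t/V_0)\ge\gamma t-4/\kappa\tag{2.7}$$

with $\gamma=\sigma^2\Lambda_-(q_\pi)-2\lambda$. We have proved the following.

**Theorem 2.3 (Growth Rates of the Passive System).** Every passive system (2.1) satisfies (2.4). An exchangeable one with $V_0>0$ also satisfies (2.6) and (2.7).

### 2.3 Exponential Stability under Discretization

For a passive scheme, condition on $(a_j)$. Then $Px_j=P(\rho^jx_0+M_j)$, where $M_0=0$ and

$$M_{j+1}^n=\rho M_j^n+\tau(x_j^n-a_j^\top x_j)\xi_j^n.$$

The entries of $M_j$ are centered and uncorrelated. As in (2.3), the numbers $m_j=\rho^{2j}V_0+\max_n\mathbb E(M_j^n)^2$ satisfy $m_{j+1}\le(\rho^2+\tau^2\vartheta)m_j$. In the exchangeable case, (2.5) shows that each step multiplies $\mathbb EV$ by $\rho^2+\tau^2\Lambda(q_\pi)$.

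Next, let $e'$ be the centered state after one exchangeable step from a unit vector $e$. The increment has mean $-\lambda\Delta e$ and covariance $\sigma^2\Delta\Sigma$. The function $\mathcal U$ is $C^2$ away from zero, so Taylor's formula applies on $\{\|\xi\|\le\Delta^{-1/4}\}$ for small $\Delta$. The complement contributes $o(\Delta)$ by Cauchy–Schwarz, because the proof of Lemma 2.2 gives $\mathbb E\,\mathcal U(e')^2=O(\Delta^{-1/4})$. Hence, uniformly in $e$,

$$\Delta^{-1}\mathbb E\big(\mathcal U(e')-\mathcal U(e)\big)\to-2\lambda+\sigma^2\mathcal L\,\mathcal U(e)\qquad(\Delta\to0).$$

By scale invariance we can sum over the steps, which proves the following.

**Theorem 2.4 (Growth Rates of the Passive Scheme).** For every $\Delta>0$, passive schemes satisfy (2.4) and exchangeable ones satisfy (2.6), with $\widehat\beta$ in place of $\beta$. If $2\lambda<\sigma^2\Lambda_-(q_\pi)$ and $\Delta$ is small enough, exchangeable schemes satisfy (2.7) with some $\gamma>0$.

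## 3 Stochastic System

From now on $f$ is admissible. In particular it is bounded and Lipschitz, and all weight vectors below lie in $\mathcal A$ for some $a_*>0$.

**Definition 3.1 (Stability and Dispersion).** The process (1.1) or (1.2) is

- *mean square globally exponentially stable* if there are $c,\delta>0$ with $\mathbb E_zV_t\le ce^{-\delta t}V(z)$ for all $z$ and $t$;
- *almost surely globally exponentially stable* if there is $\delta>0$ with $\limsup_{t\to\infty}t^{-1}\ln V_t\le-\delta$ almost surely, for all $z$;
- *dispersive* if the event $\{\liminf_{t\to\infty}t^{-1}\ln\min_dV_t^d>0\}$ has positive probability whenever $\min_dV^d(z)>0$, and this probability tends to one as $\min_dV^d(z)\to\infty$.

We abbreviate the first property to *stable*. It implies the second by Lemma 2.2, Markov's inequality and the Borel–Cantelli lemma. A dispersive process has neither property.

The next two lemmas reduce stability to the behavior of widely spread swarms. They hold for both (1.1) and (1.2).

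**Lemma 3.2 (Steering).** For $T,\varepsilon>0$ there is $p_0>0$ such that, for every $z$, each of the events $\{V_T^d\le\varepsilon V_0^d\ \forall d\}$ and $\{V_T^d\ge V_0^d/\varepsilon\ \forall d\}$ has probability at least $p_0$.

*Proof.* Run (1.1) with another drift parameter $\lambda'\in\mathbb R$. By Itô's formula, $\ln(V_T^d/V_0^d)+2\lambda'T$ is bounded in $L^2$, uniformly in $\lambda'$ and in $z$ with $V^d(z)>0$. So either event has probability at least $1/2$ for a suitable $\lambda'$ independent of $z$. Changing $\lambda$ to $\lambda'$ adds a constant drift to the Brownian motions. Girsanov's theorem and Cauchy–Schwarz give the claim.

For (1.2), suppose that all entries of $\xi_j$ are within $\delta$ of a constant $c$. The step then multiplies each $Pz^{:,d}$ by $\rho+\tau c$, up to an error of norm at most $\tau\delta\sqrt{2NV^d(z)}$. Choose $c$ to make this factor zero or large, and take $\delta$ small. ∎

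**Lemma 3.3 (Stability Criterion).** Suppose that $\beta(1-1/N)<0$, or $\widehat\beta(1-1/N)<0$ for the scheme. If $\mathbb E_zV_T\le\frac12V(z)+C_0$ for some $T>0$ and all $z$, then the process is stable.

*Proof.* For (1.1), Itô's formula gives

$$\frac d{dt}\mathbb EV_t=\beta(1-1/N)\,\mathbb EV_t+\sigma^2(N-1)\,\mathbb E\|\nu(Z_t)-\bar Z_t\|^2.$$

For (1.2), the mean of $V$ after one step from $z$ is

$$\big(\rho^2+\tau^2(1-1/N)\big)V(z)+\tau^2(N-1)\|\nu(z)-\bar z\|^2.$$

Since $f$ is Lipschitz, the weights are within $C\sqrt V$ of $1/N$. Hence $\|\nu-\bar z\|^2\le CV^2$. By Lemma 2.2 there are $r>0$ and $\varrho<1$ such that $\mathbb E_zV_T\le\varrho V(z)$ whenever $V(z)\le r$.

Let $R=\max(r,4C_0)$. Lemma 3.2 gives $\mathbb P_z(V_T\le r/2)\ge p_0$ for $V(z)\le R$. Put $\varepsilon=p_0/(4R)$ and $\Phi=\min(V/r,1)+\varepsilon V$. Then

$$\frac{\mathbb E_z\Phi_T}{\Phi(z)}\le\begin{cases}\varrho,&0<V(z)\le r,\\ 1-p_0/4,&r\le V(z)\le R,\\ (1+\tfrac34\varepsilon R)/(1+\varepsilon R),&V(z)\ge R.\end{cases}$$

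All three constants are below one, and $\Phi$ is comparable to $V$. Iterate, and use Lemma 2.2 between multiples of $T$. ∎

### 3.1 System Description

Take initial states $z_k$ with $V(z_k)\to\infty$, and put $R_k^d=V^d(z_k)^{1/2}$. We pass to subsequences freely. Thus $R_k^d\to\infty$ for $d$ in a non-empty set $I$, and $R_k^d$ is bounded otherwise. We split $I=J_1\cup\dots\cup J_l$ by decreasing order of magnitude. Within a group the ratios of the $R_k^d$ have positive finite limits, and each later group is of strictly smaller order.

Dropping the index $k$ from the processes, we define the slow variables

$$X^{n,d}=\frac{Z^{n,d}-\bar z_k^d}{R_k^d}\quad(d\in I),\qquad X^{n,d}=Z^{n,d}-\lfloor\bar z_k^d\rfloor\quad(d\notin I).$$

We write $Y$ for the coordinates of $X$ outside $I$. The fast variables are the phases $\Theta^{n,d}=Z^{n,d}\bmod1$ for $d\in I$, and $H^n=h(Z^n)$. For values $(x,\theta,\eta)$ of $(X,\Theta,H)$, let

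$$w_n=e^{-\alpha g(\theta^n,y^n)-\alpha\eta^n},\qquad S=\sum_nw_n,\qquad u_{n,d}=\sum_{m\ne n}w_m(x^{n,d}-x^{m,d}),\qquad b=\frac uS.$$

Then (1.1) reads $dX=-\lambda b\,dt+\sigma b\circ dW$.

Two facts drive the analysis. First, $u_{n,d}$ does not depend on $\theta^n$. Second, call agent $m$ *extreme* in coordinate $d$ if $x^{m,d}$ is a largest or smallest entry of $x^{:,d}$. If $x^{:,d}$ is not constant, then $b_{m,d}$ is bounded away from zero for such an agent, uniformly in $(\theta,\eta)$.

The phases will follow a degenerate diffusion, for which we need the next lemma. An *$i$-circle* in $\mathbb T^L$ is obtained by varying the $i$-th coordinate alone.

**Lemma 3.4 (Stationary Measures on the Torus).** Let $B_1,\dots,B_L\ge0$ be bounded Borel functions on $\mathbb T^L$. Let $\mu$ be a probability measure with

$$\int\sum_iB_i\,\partial_i^2\phi\,d\mu=0\qquad\text{for all }\phi\in C^2(\mathbb T^L).\tag{3.1}$$

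1. If $B_i\ge c>0$ near an $i$-circle that meets $\operatorname{supp}\mu$, then this circle lies in $\operatorname{supp}\mu$.
2. Suppose that each $B_i$ is smooth and independent of $\theta_i$, and that all $B_i$ are positive at some common point. Suppose also that for each $i$ there is $j$ such that $B_j>0$ everywhere and $B_i$ vanishes identically on no $j$-circle. Then $\mu$ is Lebesgue measure.

*Proof.* (1) We may take the $1$-circle through $0$ and assume $0\notin\operatorname{supp}\mu$. Choose $\delta$ such that $[-\delta,\delta]^L$ is $\mu$-null and $B_1\ge c$ on the tube $\mathbb T\times[-\delta,\delta]^{L-1}$. The function $\zeta(s)=\cos^4(\pi s/2\delta)\mathbf 1_{|s|\le\delta}$ is $C^2$ and satisfies $\zeta''\ge-(\pi/\delta)^2\zeta$.

Let $\phi=\chi(\theta_1)\prod_{i\ge2}\zeta(\theta_i)$, where $\chi$ is smooth, positive, periodic and equal to $e^{\omega\theta_1}$ on $[\delta,1-\delta]$. For large $\omega$ we have $\sum_iB_i\partial_i^2\phi\ge\phi$ $\mu$-almost everywhere. By (3.1) the open tube is null, so the circle misses the support.

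(2) Fix $i$ and the corresponding $j$. From any point of the support, move along a $j$-circle to a point where $B_i>0$. Then move along the $i$-circle, and undo the first move. By (1) we stay in the support. Hence every solution of (3.1) has full support.

The functions $\sqrt{B_i}$ are Lipschitz, so the martingale problem for $\sum_iB_i\partial_i^2$ is well posed. In this situation, Echeverría's theorem [17, Theorem 4.9.17] says that the solutions of (3.1) are exactly the invariant laws of the diffusion. Lebesgue measure is one of them, because $B_i$ is independent of $\theta_i$.

Suppose $\mu\ne\mathrm{Leb}$. The positive and negative parts of $\mu-\mathrm{Leb}$ are then non-zero and invariant, so both have full support. But on the non-empty open set where all $B_i>0$, elliptic regularity gives $\mu-\mathrm{Leb}$ a continuous density. This is a contradiction. ∎

**Lemma 3.5 (Limit Far from Consensus).** Along a subsequence, $X$ converges in law on $[0,T]$. For $d\in I$, the limit $X^{:,d}$ is, conditionally on $Y$, a passive system. If $I=\{1,\dots,D\}$, it is exchangeable with $q_\pi=q$.

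*Proof.* **Step 1: compactness.** The initial values $X_0$ are bounded and $b$ grows linearly in $x$. So the processes $X$ are tight, with bounded moments. The occupation measures $dt\,\delta_{(\Theta_t,H_t)}$ live on a compact space. By Skorokhod's theorem we may assume that the pairs converge almost surely to a limit $(X,dt\,\Gamma_t)$.

Since $b$ is continuous, the martingale properties pass to the limit. Thus $X$ is a continuous semimartingale with drift $-\lambda\int b\,d\Gamma_t$, no cross-variations, and

$$d\langle X^{n,d}\rangle_t=\sigma^2\int b_{n,d}^2\,d\Gamma_t\,dt.\tag{3.2}$$

By Lemma 2.2 and Fatou's lemma, $X_t^{:,d}$ is never a constant vector for $d\in I$.

Let $\phi$ be a smooth function of the phases in $J_j\cup\dots\cup J_l$, and fix $d_j\in J_j$. Apply Itô's formula to $\phi(\Theta_t)$ and divide by $(R_k^{d_j})^2$. Only the second-order terms from $J_j$ survive in the limit. Using a countable dense family of test functions, we obtain almost surely, for almost every $t$ and all such $\phi$,

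$$\int\sum_{d\in J_j}\sum_nc_d\,b_{n,d}^2\,\partial_{n,d}^2\phi\,d\Gamma_t=0,\qquad c_d=\lim_k\big(R_k^d/R_k^{d_j}\big)^2>0.\tag{3.3}$$

**Step 2: the perturbation $h$ disappears.** Fix $d\in J_1$. Let $o=\lim_k(-\bar z_k^d/R_k^d)\in[-\infty,\infty]$ and $K_t=\{n:X_t^{n,d}=o\}$. If $m\notin K_t$, then $|Z_t^{m,d}|\to\infty$. By dominated convergence, for almost every $t$ we have $\eta^m=0$ $\Gamma_t$-almost everywhere for all $m\notin K_t$.

It remains to show that $K_t$ is empty for almost every $t$. The occupation times formula gives $\int\mathbf 1_{\{X^{n,d}=o\}}\,d\langle X^{n,d}\rangle=0$. By (3.2), for almost every $t$ with $K_t\ne\emptyset$,

$$\sum_{m\notin K_t}e^{-\alpha g(\theta^m,Y_t^m)}\big(o-X_t^{m,d}\big)=0$$

on the support of the $\theta$-marginal of $\Gamma_t$.

Choose an extreme agent $m\notin K_t$. Apply Lemma 3.4(1) to (3.3) with $j=1$, after taking conditional means of the coefficients given $\theta$. It follows that the support contains an $(m,d)$-circle. The displayed identity then makes $g$ constant on an axis-parallel line, which is excluded. So $\Gamma_t$ is carried by $\{\eta=0\}$.

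**Step 3: the law of the phases.** Put $\widetilde\Gamma_t=S^{-2}\Gamma_t$, and disintegrate it with respect to the phases outside $J_1$. By (3.3) with product test functions, almost every conditional law satisfies (3.1) with $B_{(n,d)}=c_du_{n,d}^2$, $d\in J_1$.

These coefficients meet the assumptions of Lemma 3.4(2):

- They are smooth, and $B_{(n,d)}$ is independent of $\theta^n$.
- Each $u_{n,d}$ is a non-zero linear form in $(w_1,\dots,w_N)$. This vector ranges over a box with non-empty interior, so the coefficients are simultaneously positive somewhere.
- Given $(n,d)$, choose an extreme $m$ with $X_t^{m,d}\ne X_t^{n,d}$. Then $B_{(m,d)}>0$ everywhere, and $u_{n,d}$ is non-constant on every $(m,d)$-circle.

Hence the conditional laws are Lebesgue measure.

Suppose this is known for the phases in $J_1,\dots,J_{j-1}$, and integrate them out of (3.3). The new coefficients are the integrals of $c_du_{n,d}^2$ over those phases, for $d\in J_j$. They are smooth and independent of $\theta^n$. They are also strictly positive, since $u_{n,d}$ is a non-constant function of the phases in $J_1$. So Lemma 3.4(2) applies again. By induction,

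$$\Gamma_t(d\theta)=\frac{S(\theta,Y_t)^2\,d\theta}{\int S(\theta',Y_t)^2\,d\theta'}.\tag{3.4}$$

**Step 4: passivity.** Let $\pi_y$ be the law of $(w_n/S)_n$ under (3.4) when $Y_t=y$. On an extension of the probability space, each $X^{:,d}$ solves (2.1) with $\pi_t=\pi_{Y_t}$, driven by independent Brownian motions $W^{:,d}$. The coefficients are locally Lipschitz, since the diffusion coefficient is $\sigma\|u_{n,d}\|_{L^2(d\theta)}/\|S\|_{L^2(d\theta)}$.

The equation for $Y$ is closed. By pathwise uniqueness, $Y$ is a functional of $(W^{:,d})_{d\notin I}$, and hence independent of $(W^{:,d})_{d\in I}$. This proves conditional passivity. If $I=\{1,\dots,D\}$, there is no $Y$. The law $\pi$ is then permutation invariant, and $q_\pi=\int\sum_nw_n^2\,d\theta\big/\int S^2\,d\theta=q$. ∎

### 3.2 Global Exponential Stability

We combine Lemma 3.5 with Theorem 2.3. Lemma 2.2 supplies uniform integrability. Writing $\beta_*=\beta(\Lambda(q))$, we obtain a constant $C\ge1$, independent of $T$, with the following properties for every $d$.

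- **(F1)** As $V^d(z)\to\infty$, we have $\limsup\mathbb E_zV_T^d/V^d(z)\le Ce^{\beta(\vartheta)T}$.
- **(F2)** As $\min_{d'}V^{d'}(z)\to\infty$, all limit points of $\mathbb E_zV_T^d/V^d(z)$ lie in $[C^{-1}e^{\beta_*T},Ce^{\beta_*T}]$.
- **(F3)** If $2\lambda<\sigma^2\Lambda_-(q)$, there is $\gamma>0$ such that $\liminf\mathbb E_z\ln(V_T^d/V_0^d)\ge\gamma T-C$ in the same limit.

*A sufficient condition.* Suppose $\beta(2)\le0$. Then $\beta(\vartheta)<0$ and $\beta(1-1/N)<0$. For large $T$, (F1) and Lemma 2.2 give $\mathbb E_zV_T^d\le\frac12V^d(z)+C_0$ for all $z$. We sum over $d$ and apply Lemma 3.3 to obtain stability.

*The exact threshold.* Let $D=1$. If $\beta_*<0$, then also $\beta(1-1/N)<0$, and (F2) gives stability in the same way. If $\beta_*\ge0$, the lower bound in (F2) rules out stability.

Suppose $\beta_*>0$ and fix a large $T$. By (F2) and Lemma 2.2 there are $C_0$ and $R$ such that $\mathbb E_zV_T\le2Ce^{\beta_*T}V(z)+C_0$ for all $z$, and such that for $V(z)\ge R$,

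$$\mathbb E_z\big(V_T\mathbf 1_{\{V_T\ge R\}}\big)\ge\mathbb E_zV_T-R\ge\Big(\frac{e^{\beta_*T}}{2C}-1\Big)V(z).$$

Both bounds can be iterated. By Lemma 3.2, the set $\{V\ge R\}$ is reached with positive probability from every $z$ with $V(z)>0$. Lemma 2.2 handles intermediate times. Letting $T\to\infty$, we find $t^{-1}\ln\mathbb E_zV_t\to\beta_*$.

*Dispersion.* Let $D$ be arbitrary and assume the condition in (F3). Put $L_d=\ln(V_T^d/V_0^d)$. Choose $T$ and $R$ such that $\mathbb E_zL_d\ge1$ for all $d$ whenever $\min_dV^d(z)\ge R$. Lemma 2.2 bounds $\mathbb E_ze^{|L_d|/4}$ uniformly. Taylor's formula then gives, for a small $\varepsilon>0$ and all such $z$,

$$\mathbb E_ze^{-\varepsilon L_d}\le\varrho:=1-\varepsilon/2.$$

Let $\Psi=\sum_d(V^d)^{-\varepsilon}$. The sequence $\varrho^{-j}\Psi_{jT}$, stopped when $\Psi_{jT}$ first exceeds $R^{-\varepsilon}$, is a non-negative supermartingale. It is stopped with probability at most $R^\varepsilon\Psi(z)$. Otherwise it is almost surely bounded, so every $V_{jT}^d$ grows exponentially.

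By Lemma 2.2 and Borel–Cantelli, $\sup_{jT\le t\le(j+1)T}|\ln(V_t^d/V_{jT}^d)|=o(j)$ almost surely. Finally, by Lemma 3.2, the set $\{\Psi\le R^{-\varepsilon}/2\}$ is reached with positive probability whenever $\min_dV^d(z)>0$. This proves our first main result.

**Theorem 3.6 (Stability Threshold of the Stochastic System).** Let $f$ be admissible, $N\ge2$ and $\alpha>0$.

1. In every dimension, (1.1) is **mean square and almost surely globally exponentially stable** if $\lambda\ge\sigma^2$.
2. For $D=1$, it is mean square globally exponentially stable **if and only if** $2\lambda>\sigma^2\Lambda(q)$. If $2\lambda<\sigma^2\Lambda(q)$, then $t^{-1}\ln\mathbb E_zV_t\to\sigma^2\Lambda(q)-2\lambda$ whenever $V(z)>0$.
3. In every dimension, it is **dispersive** if $2\lambda<\sigma^2\Lambda_-(q)$.

In dimension one, the almost sure and mean square thresholds thus agree asymptotically as $N\to\infty$, provided $q$ stays bounded away from zero.

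### 3.3 Exponential Stability under Discretization

Fix $\Delta>0$ and rescale (1.2) as in Subsection 3.1. The sequences $(X_j,\Theta_j,H_j,\xi_j)_{j\ge0}$ are tight. Any limit in law satisfies

$$X_{j+1}=X_j-\lambda\Delta\,b(j)+\tau\,b(j)\circ\xi_j,\qquad b(j)=b(X_j,\Theta_j,H_j).$$

Here $\xi_j$ is independent of the σ-field $\mathcal F_j$ generated by the states up to step $j$ and the earlier noises. By Lemma 2.2, $X_j^{:,d}$ is almost surely non-constant for $d\in I$.

Let $\xi$ be standard normal and let $|c|\to\infty$. By the Riemann–Lebesgue lemma, $(\xi,(y+c\xi)\bmod1)$ converges in law to an independent normal and uniform pair. Also $|y+c\xi|\to\infty$ in probability. Both limits are uniform in $y$.

We apply this to $\widehat Z_{j+1}^{m,d}$ with $d\in I$, conditioning on the past and on all other entries of $\xi_j$. The factor in front of $\xi_j^{m,d}$ is $c=\tau R_k^db_{m,d}(j)$. In the limit we obtain:

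**(R)** On $\{b_{m,d}(j)\ne0\}$ we have $H_{j+1}^m=0$. On this event, $(\xi_j^{m,d},\Theta_{j+1}^{m,d})$ is an independent normal and uniform pair, even conditionally on $\mathcal F_j$, on $H_{j+1}$ and on all other entries of $\xi_j$ and $\Theta_{j+1}$.

For each $n$ and $d\in I$ there is an extreme agent $m\ne n$, and it has $b_{m,d}(j)\ne0$. On the event $\{b_{m,d}(j)\ne0\}$, property (R) makes the weights $a$ at step $j+1$ independent of $\xi_j^{m,d}$. Given the other variables, $b_{n,d}(j+1)$ is affine in $\xi_j^{m,d}$ with slope $-a_m\tau b_{m,d}(j)\ne0$. It is therefore almost surely non-zero.

Thus, from step $1$ on, (R) applies to all agents and all $d\in I$. For $j\ge2$ we get $H_j=0$, and $\Theta_j$ is uniform and independent of $(\mathcal F_{j-1},\xi_{j-1})$.

From step $2$ on, the weights are functions of $Y_2$, these uniform phases, and the noises of the coordinates outside $I$. Conditionally on $X_2$, each $(X_j^{:,d})_{j\ge2}$ with $d\in I$ is therefore a passive scheme. If $I=\{1,\dots,D\}$, it is exchangeable. Since the phases are now uniform instead of having the law (3.4), we have $q_\pi=\widehat q$.

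By Lemma 2.2, the first two steps affect only the constants. Theorem 2.4 hence gives (F1)–(F3) for $T\ge2\Delta$, with $\widehat\beta$ and $\widehat q$ in place of $\beta$ and $q$, and with (F3) restricted to small $\Delta$. Subsection 3.2 used only these properties, the Markov property, and Lemmas 2.2, 3.2 and 3.3. We have therefore proved the following.

**Theorem 3.7 (Stability Threshold of the Scheme).** Let $f$ be admissible, $N\ge2$ and $\alpha,\Delta>0$.

1. In every dimension, (1.2) is **mean square and almost surely globally exponentially stable** if $2\lambda-\lambda^2\Delta\ge2\sigma^2$.
2. For $D=1$, it is mean square globally exponentially stable **if and only if** $2\lambda-\lambda^2\Delta>\sigma^2\Lambda(\widehat q)$. Under the strict reverse inequality, $t^{-1}\ln\mathbb E_zV_t\to\widehat\beta(\Lambda(\widehat q))>0$ whenever $V(z)>0$.
3. In every dimension, if $2\lambda<\sigma^2\Lambda_-(\widehat q)$, it is **dispersive** for all sufficiently small $\Delta$.

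### 3.4 Isotropic Noise

We now replace the noise in (1.1) by $\sigma\|Z_t^n-\nu(Z_t)\|\,dW_t^n$, and change (1.2) accordingly. This case is left open in [10]. There is now a single scale, and the proofs change as follows.

- Lemmas 2.2 and 3.2 hold with $V$ in place of $V^d$. In Lemma 3.2, the noise of agent $n$ is shifted along the unit vector in direction $Z^n-\nu$, which is still a bounded shift. In Lemma 3.3, $\sigma^2$ becomes $D\sigma^2$.
- All coordinates are divided by $V(z_k)^{1/2}$, so $I=J_1=\{1,\dots,D\}$ and $c_d=1$. In the diffusion terms, $b_{n,d}^2$ and $u_{n,d}^2$ become $\|b_n\|^2$ and $\|u_n\|^2$. The latter is still smooth and independent of $\theta^n$.
- An agent is extreme if it sits at a vertex of the convex hull of the swarm. There are at least two distinct vertices, and $b_m\ne0$ at each of them.
- In Step 2 of Lemma 3.5, $o\in[-\infty,\infty]^D$ is the limit of the rescaled origin and $K_t=\{n:X_t^n=o\}$. In Step 3, $u_n$ is a non-zero linear map of $w$, whose kernel is a proper subspace. Both steps then go through, and (3.4) follows.
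- In Subsection 3.3, (R) holds on $\{b_m(j)\ne0\}$, and the slope is $-a_m\tau\|b_m(j)\|$.

The limiting weight laws are thus unchanged. Summing (2.5) over the coordinates gives (F2) for $V$, with $D\sigma^2$ in place of $\sigma^2$. The argument for the exact threshold then applies in every dimension.

**Theorem 3.8 (Stability Thresholds for Isotropic Noise).** Let $f$ be admissible, $D\ge1$, $N\ge2$ and $\alpha>0$. The isotropic system is mean square globally exponentially stable **if and only if** $2\lambda>D\sigma^2\Lambda(q)$. Its Euler–Maruyama scheme has this property **if and only if** $2\lambda-\lambda^2\Delta>D\sigma^2\Lambda(\widehat q)$.

## 4 Examples

We return to anisotropic noise. It is convenient to write

$$p=\frac{(\mathbb Ew_1)^2}{\mathbb Ew_1^2}\in(0,1),\qquad\text{so that}\qquad q=\frac1{1+(N-1)p}.$$

### 4.1 Convergence Behavior on the Ackley Function

The Ackley function is $f=g+h$ with

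$$g(x)=20+e-\exp\Big(\frac1D\sum_d\cos2\pi x_d\Big),\qquad h(x)=-20\exp\big(-0.2\|x\|/\sqrt D\big).$$

It is admissible, and the level sets of $g$ are null sets. The smallest of $N$ independent values of $g(U)$ is thus almost surely unique, and $\widehat q\to1$ as $\alpha\to\infty$.

Normalize $\min g=0$. For $\varepsilon>0$ we have

$$\mathbb Ew_1\le\mathbb P(g(U)\le\varepsilon)^{1/2}(\mathbb Ew_1^2)^{1/2}+e^{-\alpha\varepsilon},\qquad \mathbb Ew_1^2\ge\mathbb P(g(U)\le\varepsilon/2)\,e^{-\alpha\varepsilon}.$$

Letting $\alpha\to\infty$ and then $\varepsilon\to0$ gives $p\to0$, hence $q\to1$.

The same limits hold for the restriction of $f$ to a coordinate axis. A swarm started on that axis stays there and follows the one-dimensional dynamics. Since $\Lambda(1)=2-2/N$ and $\Lambda_-(1)=2-80N^{-1/4}$, Theorems 3.6 and 3.7 give the following.

**Theorem 4.1 (Optimality of the Constant).** Let $f$ be the Ackley function in any dimension.

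1. The system (1.1) is stable for all $N$ and $\alpha$ if and only if $\lambda\ge\sigma^2$. The scheme (1.2) is stable for all $N$ and $\alpha$ if and only if $2\lambda-\lambda^2\Delta\ge2\sigma^2$.
2. If $\lambda<\sigma^2$, then for every large $N$ and all $\alpha\ge\alpha_0(N)$, the system is dispersive. So is the scheme for all sufficiently small $\Delta$.

The mean square statement of [10] fails already for three agents, whenever $\frac12<\lambda/\sigma^2<\frac23$ and $\alpha$ is large. Part 2 shows that the almost sure statement fails as well.

### 4.2 Sensitivity to Discretization

We finally ask how much the threshold of the system says about that of the scheme. Let $K$ be binomial with parameters $N$ and $p$, and put

$$\Xi_N(p)=\mathbb E\,\frac1{\max(K,1)}.$$

**Lemma 4.2 (Optimal Comparison).** We always have $1/N<\widehat q\le\Xi_N(p)$. For every $N\ge2$, $\alpha>0$ and $p_*\in(0,1)$, both $(p_*,1/N)$ and $(p_*,\Xi_N(p_*))$ are limits of pairs $(p,\widehat q)$ of admissible objectives on $\mathbb R$.

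*Proof.* The lower bound is the Cauchy–Schwarz inequality. For the upper bound, scale the weights so that $\mathbb Ew_1=\mathbb Ew_1^2=p$, and let $F(t)=1-\mathbb Ee^{-tw_1}$. From $S^{-2}=\int_0^\infty te^{-tS}dt$ we get

$$1-\widehat q=N(N-1)\int_0^\infty tF'(t)\,(1-F(t))^{N-2}\,dF(t).\tag{4.1}$$

The function $\ln F'$ is convex, with value $\ln p$ and slope $-1$ at zero. Fix $t>0$ with $x=F(t)<p$. Write $F'(t)=pe^{-y}$ and $\ell=\ln\frac p{p-x}$.

The tangent at zero gives $F'(s)\ge pe^{-s}$, and hence $0<y\le t\le\ell$. The chord over $[0,t]$ gives $F'(s)\le F'(t)e^{y(1-s/t)}$. Integrating,

$$x\le tF'(t)\,\frac{e^y-1}y\le tF'(t)\,\frac{e^\ell-1}\ell,\qquad\text{that is,}\qquad tF'(t)\ge(p-x)\ln\frac p{p-x}.$$

Equality holds for Bernoulli($p$) weights, for which $F(t)=p(1-e^{-t})$. So the right-hand side of (4.1) is at least its value for these weights. That value is $\mathbb E\big(\frac{K-1}K;\,K\ge1\big)=1-\Xi_N(p)$.

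For the lower extreme, take a smooth $\chi\ge0$ supported in $(0,1)$ with $\int\chi^2=1/p_*-1$. Define $g$ on one period by $e^{-\alpha g(x)}=1+\varepsilon^{-1/2}\chi(x/\varepsilon)$. As $\varepsilon\to0$ we have $p\to p_*$. All weights are equal with probability at least $(1-\varepsilon)^N$, so $\widehat q\to1/N$.

For the upper extreme, take a smooth periodic $g_0\ge0$ that vanishes exactly on an interval of length $p_*$ in $\mathbb T$ and whose other level sets are finite. For $g=jg_0$ and $j\to\infty$, dominated convergence gives $p\to p_*$ and $\widehat q\to\Xi_N(p_*)$. ∎

Let $\frac12<\lambda/\sigma^2<1$. For large $N$ we can choose $p_*$ so small that the corresponding $q$ satisfies $2\lambda<\sigma^2\Lambda_-(q)$. The lower extreme of Lemma 4.2 then provides an objective with this property and with $\widehat q<2/N$, that is, $\Lambda(\widehat q)<1$.

For the opposite direction take $p_*=1/N$ and the upper extreme. As $N\to\infty$, the corresponding $q$ tends to $1/2$, whereas

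$$\Xi_N(1/N)\ge\mathbb P(K\le1)+\tfrac12\mathbb P(K=2)\to\frac9{4e}>0.82.$$

So we can choose objectives for which $\Lambda(q)\to3/2$, while $\Lambda(\widehat q)$ and $\Lambda_-(\widehat q)$ exceed $1.8$ for large $N$.

In both cases, adding a smooth, compactly supported well $h$ makes the global minimizer unique without changing $q$ or $\widehat q$. Theorems 3.6 and 3.7 now give our last result.

**Theorem 4.3 (Neither Stability Implies the Other).** Let $D=1$ and $\alpha>0$. In each case below and for all sufficiently large $N$, there is a smooth, bounded, Lipschitz objective with a unique global minimizer and the stated behavior.

1. If $\frac12<\lambda/\sigma^2<1$, the system (1.1) is **dispersive**, while the scheme (1.2) is **stable** for every $\Delta\le(2\lambda-\sigma^2)/\lambda^2$.
2. If $\frac34<\lambda/\sigma^2\le\frac9{10}$, the system is **stable**, while for **every** $\Delta>0$ the scheme satisfies $\mathbb E_zV_t\to\infty$ whenever $V(z)>0$. For all sufficiently small $\Delta$ the scheme is dispersive.

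Two questions remain open. We have not determined the exact threshold at fixed $N$ and $\alpha$ for anisotropic noise when $D\ge2$. We also do not know whether $\lambda\ge\sigma^2$ suffices for every bounded Lipschitz objective.

## References

[1] R. Pinnau, C. Totzeck, O. Tse, S. Martin. A consensus-based model for global optimization and its mean-field limit. *Math. Models Methods Appl. Sci.* 27 (2017).

[2] J. A. Carrillo, Y.-P. Choi, C. Totzeck, O. Tse. An analytical framework for consensus-based global optimization method. *Math. Models Methods Appl. Sci.* 28 (2018).

[3] J. A. Carrillo, S. Jin, L. Li, Y. Zhu. A consensus-based global optimization method for high dimensional machine learning problems. *ESAIM Control Optim. Calc. Var.* 27 (2021).

[4] M. Fornasier, T. Klock, K. Riedl. Consensus-based optimization methods converge globally. *SIAM J. Optim.* 34 (2024).

[5] M. Fornasier, T. Klock, K. Riedl. Convergence of anisotropic consensus-based optimization in mean-field law. In *Applications of Evolutionary Computation*, Springer, 2022.

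[6] S.-Y. Ha, S. Jin, D. Kim. Convergence of a first-order consensus-based global optimization algorithm. arXiv:1910.08239.

[7] D. Ko, S.-Y. Ha, S. Jin, D. Kim. Convergence analysis of the discrete consensus-based optimization algorithm with random batch interactions and heterogeneous noises. arXiv:2107.14383.

[8] N. Gerber, F. Hoffmann, D. Kim, U. Vaes. Uniform-in-time propagation of chaos for consensus-based optimization. arXiv:2505.08669.

[9] Y.-P. Choi, S. Lee, S. Song. A modified consensus-based optimization model: consensus formation and uniform-in-time propagation of chaos. arXiv:2511.19116.

[10] S. Göttlich, J. Heieck, A. Neuenkirch. Exponential stability of finite-$N$ consensus-based optimization. arXiv:2510.19565, version of October 2025.

[11] D. J. Higham, X. Mao, A. M. Stuart. Exponential mean-square stability of numerical solutions to stochastic differential equations. *LMS J. Comput. Math.* 6 (2003).

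[12] D. J. Higham, X. Mao, C. Yuan. Almost sure and moment exponential stability in the numerical simulation of stochastic differential equations. *SIAM J. Numer. Anal.* 45 (2007).

[13] T. G. Kurtz. Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*, Springer, 1992.

[14] A. Bensoussan, J.-L. Lions, G. Papanicolaou. *Asymptotic Analysis for Periodic Structures.* North-Holland, 1978.

[15] M. Hairer, J. C. Mattingly, M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149 (2011).

[16] R. Khasminskii. *Stochastic Stability of Differential Equations.* 2nd ed., Springer, 2012.

[17] S. N. Ethier, T. G. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.
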